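# How Much Exploratory Data Does Reinforcement Learning with Action-Triggered Observations Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryabchenko and Mou obtain $\sqrt K$ regret over $K$ episodes in linear MDPs with action-triggered observations, after estimating a feature map from about $K^2$ fully observed transitions. We determine how far this number can be lowered. Suppose there are $A$ actions, the dimension is $d$, the discount is $\gamma=A^{-\nu}$ with $0<\nu<1$, and there are $n$ exploratory transitions per feature direction. We prove a regret lower bound of order
$$\sqrt{K\,\mathsf D^{1-\nu}},\qquad \mathsf D=\max_{k\ge1}\min\big\{(Ad^2)^k,\ (K/n^k)^{1/(1+\nu)}\big\}.$$
One algorithm matches it when no action triggers an observation, the reward is known, the initial state is fixed and $n\ge Ad$. The match is up to logarithmic factors for fixed $\gamma$ and $n=K^{\Omega(1)}$. A second algorithm attains this rate for all observation probabilities, up to fixed polynomial factors in the regret and the sample size. Hence $\mathrm{poly}(d)K^\delta$ well-spread transitions suffice for $\widetilde O(\sqrt K)$ regret, for every $\delta>0$. The unavoidable price is a factor $(Ad^2)^{(1-\nu)/(2\delta)\pm O(1)}$.

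## 1 Introduction

Reinforcement learning (RL) usually assumes that the agent sees every state it visits. Often this is true only during an instrumented trial, after which the system runs with unreliable sensing. How long must the trial be?

Ryabchenko and Mou [1] give a model in which this question is precise. In their Action-Triggered Sporadically Traceable MDPs (ATST-MDPs), action $a$ reveals the next state with probability $\beta_a$. In a linear MDP, the values of action-sequences are linear in a feature map $\psi$ that depends on the unknown dynamics. Given an estimate of $\psi$ with error $\epsilon\le\sqrt{(1-\gamma)/K}$, their algorithm has regret $\widetilde O(\sqrt{d^3K}+d^2+\epsilon dK^{3/2})$ for fixed $\gamma$, uniformly in $\beta$.

Keeping the last term at $\sqrt K$ takes $\epsilon\approx1/K$, and so about $K^2$ fully observed transitions. Standard misspecification bounds [2, 3] are proportional to $\epsilon K$, which suggests that $K$ transitions is the limit.

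Far fewer suffice. The error in $\psi$ is a power series in the errors of $Ad^2$ numbers. Its terms of degree at most $k$ can be learned online, so the exploratory data need only make degree $k+1$ negligible. Each added degree multiplies the regret by a factor that we identify and prove necessary.

**Contributions.**

- We prove a lower bound for every sample size. It is a staircase whose $k$-th step has height $(Ad^2)^{k(1-\nu)/2}\sqrt K$. In particular, $K^{o(1)}$ transitions cannot give regret $\mathrm{poly}(d,\log K)\sqrt K$, even with two actions (Section 3).
- We match the staircase, including the slopes between steps, in the setting of the lower bound. The main tool is a bootstrap certificate that removes the usual amplification of misspecification error (Section 4).
- We attain the same rate, up to fixed polynomial factors, for arbitrary $\beta$, unknown rewards and adversarial initial states. This lowers the exponent of $K$ in the sample size of [1] from $2$ to any positive number (Section 5).

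**Related work.** Chen et al. [4] treat missing observations with a positive observation rate, and Lee et al. [5] reveal the states after every episode. Hybrid RL in linear MDPs [6] combines offline data with fully observed online episodes.

Exponential lower bounds for hidden states, without side data, appear in [7, 8]. A competition between discount and branching appears in open-loop planning [9]. Our construction spreads a lock of the kind used in [7] over $k$ transitions, each too weakly perturbed for the exploratory data to detect.

The upper bounds borrow several ideas: higher-order expansion around a pilot estimate [10], viewing polynomial rewards as tensors [11], phased elimination [12], the multiplier bootstrap (used for bandits in [13]), and global optimism [3, 14]. For general misspecified linear bandits, amplification of the error by the square root of the dimension is unavoidable [12, 15]. To our knowledge, the trade-off and the certificate that avoids this amplification are new.

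## 2 Problem Setting

**ATST-MDPs.** We use the model of [1], with states $\mathcal S$, actions $\mathcal A$, $A=|\mathcal A|\ge2$ and $K\ge2$ episodes. Each episode starts at a revealed state. Action $a$ in state $s$ earns $r(s,a)\in[0,1]$ and leads to $s'\sim\mathbb P(\cdot|s,a)$. The episode then ends with probability $1-\gamma$, and its total reward is shown. Otherwise, with probability $\beta_a$, a *data-burst* shows $s'$ and the reward accumulated so far. Nothing else is observed.

**Assumption 2.1 (Linear MDP, [2]).** *We have $\mathbb P(\cdot|s,a)=\langle\phi(s,a),\mu(\cdot)\rangle$ and $r(s,a)=\langle\phi(s,a),\theta\rangle$, where $\phi(s,a)\in\mathbb R^d$, $\|\phi(s,a)\|\le1$, $\|\theta\|\le\sqrt d$ and $\||\mu|(\mathcal S)\|\le\sqrt d$.*

The *action-matrices* are $M_a=\int\mu(ds)\phi(s,a)^\top$. Playing $a_{1:h}$ from $s_1=s$ gives
$$\phi(s,a_{1:h})^\top:=\phi(s,a_1)^\top M_{a_2}\cdots M_{a_h}=\mathbb E[\phi(s_h,a_h)^\top].\tag{1}$$
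Since $M_{a_1}\cdots M_{a_h}v=\int\phi(s,a_{1:h})^\top v\,\mu(ds)$, we obtain
$$\|\phi(s,a_{1:h})\|\le1,\qquad\|M_{a_1}\cdots M_{a_h}v\|\le\sqrt d\,\sup_{s,a}|\phi(s,a)^\top v|.\tag{2}$$

When $\beta\equiv0$, the action-sequence feature map of [1] is $\psi(s,\boldsymbol a)=\frac{1-\gamma}2\sum_{h\ge1}\gamma^{h-1}\phi(s,a_{1:h})$, padded with zeros. An approximation of $\psi$ is *$\epsilon$-admissible* if it is uniformly $\epsilon$-close, has norm at most $1$, and is continuous in $\boldsymbol a$.

**Exploratory data and regret.** As in [1], the learner first receives $N$ independent transitions $(s,a,s')$, with $(s,a)\sim\mathcal D$ and $s'\sim\mathbb P(\cdot|s,a)$. Put $\Sigma=\mathbb E_{\mathcal D}[\phi\phi^\top]$ and $\lambda=\lambda_{\min}(\Sigma)\le1/d$. Then $N\lambda$ counts transitions per feature direction.

The learner knows $\phi,\gamma,\beta,\lambda,K$. Its actions may depend on everything it has seen, including the current episode's initial state. This is slightly more than the burst-dependent policies of [1] allow. Let $G^t$ be the total reward of episode $t$, and $V^*$ the optimal value under the same observation constraints. The expected regret is
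$$\mathcal R_K=\mathbb E\sum_{t=1}^K\big(V^*(s_1^t)-G^t\big).$$

**Notation.** We assume $\gamma>1/A$ (see Remark 5.2 for the other case) and set
$$p=Ad^2,\qquad\nu=\log_A(1/\gamma)\in(0,1),\qquad H=\Big\lceil\frac{4\log(AdK)}{\gamma(1-\gamma)}\Big\rceil.$$
Thus $H\ge\max\{23,\ 1/\gamma,\ 1/(1-\gamma),\ 10\log_2(2K)\}$, $\gamma^H\le1/K$ and $AdK\le e^{H/16}$. The letter $C$ denotes absolute constants that may change between occurrences. Unmarked norms are Euclidean or operator norms.

## 3 The Cost of Scarce Exploratory Data

### 3.1 The Rate

For $1\le n\le K$, define
$$\mathsf D=\max_{k\ge1}\min\big\{p^k,(K/n^k)^{1/(1+\nu)}\big\},\qquad\mathsf R=\sqrt{K\mathsf D^{1-\nu}},\qquad k_*=\Big\lceil\frac{\log K}{\log(np)}\Big\rceil.$$
Informally, $\mathsf D$ is an effective number of arms. Spelling out one arm takes $\log_A\mathsf D$ actions, and an episode survives that long with probability about $\mathsf D^{-\nu}$.

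Our bounds lose factors $H^{Ck_*}$. For fixed $\gamma$ and $\delta>0$, these are polylogarithmic whenever $np\ge K^\delta$.

**Lemma 3.1.** *We have $1\le\mathsf D\le K$, and the maximum is attained at some $k\le k_*$. Let $k_0\ge0$ be the largest integer with $p^{k_0}\le\mathsf D$. Then $k_0\le k_*$, and for every $L\ge1$:*

- *if $A^L\le\mathsf D$, then $K\gamma^LA^L\le\mathsf R^2$;*
- *if $A^L>\mathsf D$, then $K\gamma^Lp^{k_0}\le\mathsf R^2$ and $K\gamma^Ln^{-(k_0+1)/2}\le\mathsf R$.*

### 3.2 The Lower Bound

**Theorem 3.2 (Lower bound).** *Let $d\ge10\log_2(2K)$, let $n\le K$ be a positive integer, and let $\beta\equiv0$. There is a family of linear MDPs that share their features, reward function, initial state, and an exploratory distribution with $\Sigma=I/d$, such that every learner given $N=nd$ transitions has*
$$\mathcal R_K\ge H^{-Ck_*}\,\mathsf R$$
*on some member. This remains true if the learner also receives an $n^{-1/2}$-admissible approximation of $\psi$.*

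See Appendix A for the proofs of both results. The construction passes a hidden sign through $k$ stages. At each stage the actions select one of up to about $Ad^2$ options. The correct option preserves a correlation of about $n^{-1/2}$, and every other option destroys it.

**Corollary 3.3.** *In the setting of Theorem 3.2:*

1. *If $k\ge1$ and $K^{1/(k+1)}\le n\le K^{1/k}/p^2$, then $\mathsf R=p^{k(1-\nu)/2}\sqrt K$ and $k_*\le k+1$.*
2. *For fixed $A$ and $\gamma$, no learner using $\mathrm{poly}(d)K^{o(1)}$ transitions guarantees regret $\mathrm{poly}(d,\log K)\sqrt K$.*
3. *If $A=K$, then $\mathcal R_K\ge H^{-C}K/\sqrt n$ on some member. So a $\sqrt K$ bound with only logarithmic dependence on $A$ needs nearly $K$ transitions.*

*Proof.* In (1), the $k$-th term in the definition of $\mathsf D$ equals $p^k$, and all later terms are at most $1$. For (2), choose $k$ with $k(1-\nu)$ larger than the claimed degree in $d$. Apply (1) with $n=\lceil K^{1/(k+1)}\rceil$ and $d=\lceil K^c\rceil$ for small $c>0$, and let $K\to\infty$. In (3), $k_*=1$, $\mathsf D^{1+\nu}=K/n$ and $\mathsf D^\nu\le1/\gamma$, so $\mathsf R\ge\gamma K/\sqrt n$. ∎

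**Remark 3.4.** Further actions with arbitrary observation probabilities can be added, by giving them the feature of the absorbing zero-reward node in Appendix A. They reveal nothing beyond the episode's total reward. The theorem therefore applies whenever some $A\ge2$ actions have $\beta_a=0$ and $A\gamma>1$.

## 4 Certified Residuals Attain the Lower Bound

In this section $\beta\equiv0$, $\theta$ is known and $s_1$ is fixed. The learner plays words $w\in\mathcal A^H$, continued arbitrarily. By (1), the mean reward at step $L\le H$ is $r_L(w)=\phi(s_1,w_{1:L})^\top\theta$.

### 4.1 Certificates

A degree-$k$ expansion around estimated action-matrices approximates $r_L$ in dimension about $p^k$, with error about $n^{-(k+1)/2}$. A generic linear bandit algorithm would multiply this error by $p^{k/2}$ [12] and miss the lower bound.

Orthogonal projection does not amplify the *average* squared error, so it is accurate on most words. The next lemma uses fresh exploratory data to tell which words those are. Call a batch of transitions *good* if its Gram matrix satisfies $\sum_i\phi_i\phi_i^\top\succeq n_0I$, where $n_0=n/(8H^5)$.

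**Lemma 4.1 (Certificates).** *Let $n\ge\max\{Ad,H^{20}\}$. Fix $L\le H$, $k\ge0$ and a nonempty $\mathcal U\subseteq\mathcal A^H$. Condition on the state-action pairs of $2H$ good batches. From these batches one can compute an orthogonal projection $\Pi$ on $\mathbb R^{\mathcal U}$ of rank at most $(Hp)^k$, and numbers $c_w\ge0$, such that:*

1. *with probability at least $1-e^{-H}$, $|r_L(w)-(\Pi r_L)(w)|\le c_w$ for all $w\in\mathcal U$;*
2. *$\mathbb E\big[|\mathcal U|^{-1}\sum_wc_w^2\big]\le e^2(H^{20}/n)^{k+1}$.*

### 4.2 Certified Elimination

Set $(D_L,\eta_L)=(A^L,0)$ if $A^L\le\mathsf D$. Otherwise set $D_L=(Hp)^{k_0}$ and $\eta_L=e(H^{20}/n)^{(k_0+1)/2}$. For an episode of length $\ell$ and total reward $G$, and for $T\ge1$, define
$$Y_L=\frac G{1-\gamma}\big(\mathbb I\{\ell=L\}-\gamma\,\mathbb I\{\ell=L-1\}\big),\qquad\varepsilon_T=\sum_{L=1}^H\Big(6\sqrt{\frac{H^3\gamma^{L-1}D_L}T}+2\gamma^{L-1}\eta_L\Big).$$

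> **Algorithm 1 (Certified elimination).** Split the exploratory data into $2H^5$ batches of size $\lfloor N/(2H^5)\rfloor$, and set $\mathcal W=\mathcal A^H$. For phases $T=1,2,4,\dots$:
>
> 1. For each $L\le H$, set $\mathcal U=\mathcal W$ and run $H^2$ rounds of (a)–(c), stopping early if $\mathcal U$ is empty.
>    - (a) If $A^L\le\mathsf D$, let $\Pi$ project onto functions of the first $L$ letters, and set $c\equiv0$. Otherwise obtain $\Pi,c$ from Lemma 4.1, with $k=k_0$ and unused batches.
>    - (b) Play $H^2$ groups of $T$ episodes, each with an independent uniform word $W\in\mathcal U$.
>    - (c) For each $w\in\mathcal U$ with $c_w\le2\eta_L$ and $|\mathcal U|\Pi_{ww}\le4D_L$, let $\widehat v_L(w)$ be the median of the group averages of $|\mathcal U|\Pi_{wW}Y_L$. Then remove these words from $\mathcal U$.
> 2. Keep in $\mathcal W$ the words for which $\sum_L\widehat v_L(w)$ is within $2\varepsilon_T$ of its maximum.

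In both of our algorithms, an arbitrary choice is made whenever a step is undefined.

**Theorem 4.2 (Matching upper bound).** *Suppose $\beta\equiv0$, the reward is known and the initial state is fixed. If $Ad\le n\le K$ and $N\lambda\ge n$, Algorithm 1 satisfies*
$$\mathcal R_K\le H^{Ck_*}\,\mathsf R.$$

The proofs are in Appendix B. Together with Theorem 3.2, this identifies the minimax regret as $\mathsf R$, up to $H^{Ck_*}$. It gives the exact exponent of $K$ even when $A$, $d$ and $n$ are all powers of $K$.

## 5 Episodic Learning with Arbitrary Observation Probabilities

We now allow any $\beta$, unknown $\theta$ and adversarial initial states.

### 5.1 Optimism over Plausible Action-Matrices

A *block* starts at an observed state $s$ and follows a committed sequence $\boldsymbol a$. It ends after $\ell$ actions, either with a data-burst ($o=1$) showing $s'$ or with termination ($o=0$, $s'=\bot$). Let $R$ be its total reward and $x=(s,a_{1:\ell},o)$ its *record*.

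Given $(s,\boldsymbol a)$, the pair $(\ell,o)$ has a known law and is independent of the hidden trajectory. All value functions vanish at $\bot$. The Bellman equation of [1, Section 3] reads $V^*(s)=\max_{\boldsymbol a}\mathbb E[R+V^*(s')\mid s,\boldsymbol a]$.

Consider a linear MDP $\mathcal M'=(\mu',\theta')$ with features $\phi$, and let $\phi'$ denote (1) computed with its action-matrices. For measurable $V:\mathcal S\to[0,\frac1{1-\gamma}]$, define
$$g_{\mathcal M',V}(x)=\mathbb I\{\ell\le H\}\Big(\sum_{h\le\ell}\phi'(s,a_{1:h})^\top\theta'+o\,\phi'(s,a_{1:\ell})^\top\!\int V\,d\mu'\Big)\in[0,2H].\tag{3}$$
This is the conditional mean of $(R+V(s'))\mathbb I\{\ell\le H\}$ given $x$, under $\mathcal M'$. For such a function $g$, put
$$V_g(s)=\max_{\boldsymbol a}\mathbb E[g(x)\mid s,\boldsymbol a],\qquad Y_g=(R+V_g(s'))\,\mathbb I\{\ell\le H\}.$$
We have $0\le V_g\le\frac1{1-\gamma}$, because $\mathbb E[\ell+\frac o{1-\gamma}]=\frac1{1-\gamma}$.

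> **Algorithm 2.**
>
> 1. Compute least-squares estimates $\widehat M_a$ from the exploratory data. Set $\varepsilon=4\sqrt{Hd/(N\lambda)}$.
> 2. Let $\mathcal G$ consist of all functions (3) with $\max_a\|M'_a-\widehat M_a\|\le\varepsilon$. Let $\mathcal G_0\subseteq\mathcal G$ be a smallest $1/K$-net in the supremum norm. Set $B=4H^2\log(K|\mathcal G_0|^2)+16H^3$.
> 3. In episode $t$, let $\mathcal L(f,g)=\sum(f(x)-Y_g)^2$, summed over the first $H$ blocks of each earlier episode. Among the $g\in\mathcal G_0$ with $\mathcal L(g,g)\le\min_{f\in\mathcal G_0}\mathcal L(f,g)+B$, choose $g_t$ maximizing $V_g(s_1^t)$.
> 4. At each observed state $s$ of the episode, commit to a sequence attaining $V_{g_t}(s)$.

Step 3 is the GOLF rule [14]. The degree $k$ enters only the analysis.

### 5.2 Theoretical Guarantees

**Theorem 5.1 (Regret for every $\beta$).** *Let $n_1=N\lambda/(64H^3d^2)$. For every $\beta:\mathcal A\to[0,1]$, Algorithm 2 satisfies the following.*

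1. *If $1\le n\le K$ and $n_1\ge pn$, then $\mathcal R_K\le H^C\sqrt{Ad^3}\;\mathsf R$.*
2. *If $k\ge0$ is an integer and $n_1\ge K^{1/(k+1)}$, then $\mathcal R_K\le H^C\sqrt{Ad^3}\;p^{k(1-\nu)/2}\sqrt K$.*

The proof is in Appendix C. The bound in part 2 exceeds the step height in Corollary 3.3(1) by a factor that does not depend on $k$. Already at $k=1$, the number of transitions grows only as $\sqrt K$. One could then charge each of them to the regret without changing its exponent in $K$.

**Remark 5.2.** If $\gamma\le1/A$, no exploratory data are needed. Let $\mathcal G$ range over all linear MDPs with features $\phi$, and use the exact representation in Step 4 of Appendix C at every length. Since $\gamma^LA^L\le1$, the regret is at most $H^C\sqrt{Ad^3K}$. By Corollary 3.3(2), the threshold $\gamma=1/A$ is sharp.

## 6 Discussion and Future Work

The $K^2$ exploratory transitions of [1] can be reduced to any positive power of $K$. They cannot be reduced further if the regret is to remain $\mathrm{poly}(d,\log K)\sqrt K$ uniformly in $\beta$. The staircase $\mathsf R$ gives the price of each reduction.

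Several gaps remain. Our bounds match up to logarithms only under the hypotheses of Theorem 4.2. For the worst case over all $\beta$, they differ by $\sqrt{Ad^3}$ in the regret and by a fixed polynomial in the sample size. We have not optimized the dependence on $1/(1-\gamma)$. Neither algorithm is computationally efficient.

## A Lower Bound: Proofs

### A.1 Proof of Lemma 3.1

The term $k=1$ is at least $1$, and every term is at most $K$. For $k\ge k_*$ we have $p^k\ge\max\{1,K/n^k\}$. The minimum then equals its second entry, which is nonincreasing in $k$. So the maximum is attained at some $k\le k_*$. This gives $\mathsf D\le p^{k_*}$ and $k_0\le k_*$.

Since $p^{k_0+1}>\mathsf D$, the term $k=k_0+1$ forces $K/n^{k_0+1}\le\mathsf D^{1+\nu}$. If $A^L\le\mathsf D$, then $\gamma^LA^L=A^{L(1-\nu)}\le\mathsf D^{1-\nu}$. Otherwise $\gamma^L\le\mathsf D^{-\nu}$, and the other two inequalities follow. ∎

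### A.2 Proof of Theorem 3.2

**Step 1: Automata are linear MDPs.** Take any stochastic $d\times d$ matrices $(M_a)$, whose indices we call *nodes*, and any $\theta\in[0,1]^d$. Put
$$\mathcal S=\{1,\dots,d\}^{\mathcal A},\qquad\phi(s,a)=e_{s(a)},\qquad\mu_i=\bigotimes_{a\in\mathcal A}M_a(i,\cdot).$$
This satisfies Assumption 2.1 and has action-matrices $M_a$. The node $i_h=s_h(a_h)$ earns reward $\theta_{i_h}$ and evolves by $i_{h+1}\sim M_{a_{h+1}}(i_h,\cdot)$.

Let $s_1$ map every action to a root node, so that the automaton reads $a_2,a_3,\dots$. Let $\mathcal D$ be uniform on $d$ pairs with features $e_1,\dots,e_d$. Then $\Sigma=I/d$.

**Step 2: Parameters.** Let $k\le k_*$ attain the maximum defining $\mathsf D$. Since $p\ge800$, we have $k\le\log_2K$. Put
$$D=\max\{2,\lfloor\mathsf D/(2H)^{2k}\rfloor\},\qquad\text{so that}\qquad\frac{\mathsf D}{2(2H)^{2k}}\le D\le\min\{K,2\mathsf D\}.$$
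Consider groups $\Gamma=\mathbb Z_A^{J-1}\times\mathbb Z_{m_0}$ with $J\ge1$ and $1\le m_0\le A$. Choose one of the smallest order $m$ such that $(Am^2)^k\ge D$. Consecutive possible orders differ by a factor of at most $2$, so $m\le\max\{1,2\sqrt{D^{1/k}/A}\}$.

If $D=2$, then $m=1$. Otherwise $D^{1/k}\le p/(4H^2)$. Also $A^{J-1}\le m$. Therefore
$$m\le\max\{1,d/H\},\qquad L:=k(2J+1)\le\log_AD+4k.\tag{4}$$
Define $\Delta$ and $\rho$ by
$$\Delta=(\rho/2)^k=\min\Big\{(128k^2n)^{-k/2},\ \tfrac14\sqrt{D/(\gamma^LK)}\Big\}.$$
In particular $\rho\le1/(k\sqrt{32n})$.

For $\chi,z\in\Gamma$, let $\langle\chi,z\rangle=\sum_{j<J}\chi_jz_j/A+\chi_Jz_J/m_0$ and $f_\chi(z)=\cos(2\pi\langle\chi,z\rangle-\pi/4)$. We have $2\cos(x-\frac\pi4)\cos(y-\frac\pi4)=\cos(x-y)+\sin(x+y)$. Orthogonality of characters then gives
$$\frac1m\sum_{z\in\Gamma}f_\chi(z)f_{\chi'}(z)=\tfrac12\,\mathbb I\{\chi=\chi'\}.\tag{5}$$

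**Step 3: The family.** Identify $\mathcal A$ with $\{0,\dots,A-1\}$. A string of $J$ letters encodes an element of $\Gamma$, with the last letter reduced modulo $m_0$. A string of $L$ letters therefore encodes a *key* in $(\Gamma\times\mathcal A\times\Gamma)^k$. Fix any set of $D$ keys.

The automaton for a key $u$ stores its position, a register, and a sign $\sigma$ that is initially $+1$. It has $k$ stages. A stage whose component of $u$ is $(q^*,a^*,\chi^*)$ works as follows.

1. It reads $J$ letters and stores the encoded element $q\in\Gamma$.
2. It reads a letter $a$ and replaces $q$ by a uniform $z\in\Gamma$. It multiplies $\sigma$ by a random sign of mean $\rho f_{\chi^*}(z)\,\mathbb I\{(q,a)=(q^*,a^*)\}$.
3. It reads $J$ letters encoding $\chi$. On the last one, it multiplies $\sigma$ by a random sign of mean $f_\chi(z)$ and clears the register.

After $1\le j<J$ letters of part 3, the register holds only $(z_{j+1},\dots,z_J)$ and $\sum_{i\le j}\chi_iz_i\bmod A$. It thus takes at most $m$ values at every position. The node at position $L$ with $\sigma=+1$ has reward $1$, and all other nodes have reward $0$. After position $L$ the automaton enters an absorbing node.

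The number of nodes is at most $m(2L+3)$. By (4), $2L+3\le10\log_2(2K)\le\min\{d,H\}$, so this number is at most $d$. Pad to $d$ with absorbing nodes. The *null* automaton is the same, but with $\rho=0$.

By (5), the mean multiplier of a stage is $\frac\rho2\,\mathbb I\{(q,a,\chi)=(q^*,a^*,\chi^*)\}$. The stages are independent, so the final sign has mean $\Delta$ if the played key is $u$, and mean $0$ otherwise.

Nothing is observed within an episode, so we may assume that the learner fixes its action-sequence at the start. The episode reaches the rewarded step with probability $\gamma^L$. A wrong key therefore costs $\gamma^L\Delta/2$.

**Step 4: Information.** We use the averaging argument of [16]. Let $P_u$ and $P_0$ be the laws of the whole experiment under key $u$ and under the null. Let $T_u$ count the episodes whose committed sequence has key $u$. For $|x|\le1/2$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac{1+x}2)\big)=-\tfrac12\log(1-x^2)\le x^2.$$
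The two automata differ in at most $2k$ rows $(i,a)$, two per stage. Each has divergence at most $\rho^2$, and each node is sampled $n$ times in expectation. The chain rule gives
$$\mathrm{KL}(P_0\|P_u)\le2kn\rho^2+\gamma^L\Delta^2\,\mathbb E_0T_u.$$
Since $\sum_uT_u\le K$, the average over $u$ is at most $\frac1{16}+\frac1{16}$. By the inequalities of Pinsker and Jensen,
$$\frac1D\sum_u\mathbb E_uT_u\le\frac KD+\frac K4\le\frac{3K}4.$$
Hence some $u$ has
$$\mathcal R_K\ge\frac{\gamma^L\Delta K}8=\frac18\min\Big\{\gamma^LK(128k^2n)^{-k/2},\ \tfrac14\sqrt{\gamma^LDK}\Big\}.$$
By (4), $\gamma^L\ge\gamma^{4k}D^{-\nu}\ge\frac12H^{-4k}\mathsf D^{-\nu}$. By the choice of $k$, $Kn^{-k/2}\ge\sqrt{K\mathsf D^{1+\nu}}$. Both entries of the minimum are thus at least $H^{-Ck}\mathsf R$.

**Step 5: The feature map.** A run from any node meets at most $k$ perturbed transitions. Each changes the law of the node by at most $\rho$ in $\ell_1$. The null feature map is therefore within $k\rho/2\le n^{-1/2}$ of the feature map of every member. It has norm at most $1$ and is continuous, so it is admissible for all of them. It carries no information about $u$. ∎

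## B Certified Elimination: Proofs

### B.1 Perturbed Estimates

Write $M=(M_a)_a\in\mathbb R^{d\times Ad}$ and $y(s)=(\phi(s,a))_a\in\mathbb R^{Ad}$. Consider a good batch with features $\phi_i$, next states $s_i'$ and Gram matrix $\Lambda$. Since $\mathbb E\,y(s_i')^\top=\phi_i^\top M$, the least-squares estimate
$$\widehat M=\sum_i\Lambda^{-1}\phi_i\,y(s_i')^\top$$
is unbiased. By Fact D.2, there is a known distribution $\pi$ on states such that, for all matrices $F$,
$$\sup_s\|Fy(s)\|^2\le2Ad\;\mathbb E_{S\sim\pi}\|Fy(S)\|^2.$$
Draw independent fair signs $\omega_i$, a vector $\zeta\sim\mathcal N(0,I_d)$ and a state $S\sim\pi$. The *perturbed estimate* is $X=\widehat M+\xi$, where
$$\xi=6H^{5/2}\Big(\sum_i\omega_i\Lambda^{-1}\phi_i\,y(s_i')^\top+\frac{\sqrt{2Ad}}{n_0}\,\zeta\,y(S)^\top\Big).$$
We write $\mathbb E_\xi$ for expectation over this artificial randomness only. The learner can evaluate such expectations.

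**Lemma B.1 (Domination).** *For a fixed positive semidefinite quadratic form $Q$ on $\mathbb R^{d\times Ad}$, with probability at least $1-3e^{-H^2}$,*
$$Q(M)\le(1+1/H)\,\mathbb E_\xi Q(X).$$

*Proof.* By the Cauchy–Schwarz inequality for $Q$, there is a fixed $F$ with $\langle F,M\rangle^2=Q(M)$ and $\langle F,Z\rangle^2\le Q(Z)$ for all $Z$. Put
$$U_i=\phi_i^\top\Lambda^{-1}Fy(s_i'),\qquad b^2=\frac{2Ad}{n_0^2}\,\mathbb E\|Fy(S)\|^2.$$
Then $|U_i|\le b$. By Fact D.4 with $t=H^2$, with the stated probability,
$$\langle F,\widehat M-M\rangle^2\le36H^4\Big(\sum_iU_i^2+b^2\Big)=\frac1H\,\mathbb E_\xi\langle F,\xi\rangle^2.$$
Using $(x+y)^2\le(1+1/H)x^2+(1+H)y^2$, we conclude that
$$\langle F,M\rangle^2\le(1+1/H)\big(\langle F,\widehat M\rangle^2+\mathbb E_\xi\langle F,\xi\rangle^2\big)=(1+1/H)\,\mathbb E_\xi\langle F,X\rangle^2.\qquad∎$$

For a random vector $v\in\mathbb R^d$, define $[v]=\sup_{s,a}\mathbb E\langle\phi(s,a),v\rangle^2$.

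**Lemma B.2 (Propagation).** *Let $n\ge Ad$ and $\kappa=H^{18}/n$. Let $X$ be a perturbed estimate, and $\overline M$ the least-squares estimate from another good batch. For $v$ independent of both, and every action $a$,*
$$[(X-\overline M)_av]\le\kappa[v],\qquad[X_av]\le(1+\kappa)[v],\qquad[\overline M_av]\le(1+\kappa)[v].$$

*Proof.* For $\|x\|\le1$ we have $\sum_i(x^\top\Lambda^{-1}\phi_i)^2=x^\top\Lambda^{-1}x\le1/n_0$. Independence of the next states gives
$$\mathbb E\big(x^\top(\widehat M-M)_av\big)^2\le\sum_i(x^\top\Lambda^{-1}\phi_i)^2\,\mathbb E\langle\phi(s_i',a),v\rangle^2\le[v]/n_0.$$
The same holds for $\overline M$. Likewise,
$$\mathbb E(x^\top\xi_av)^2\le36H^5\Big(\frac1{n_0}+\frac{2Ad}{n_0^2}\Big)[v].$$
Since $n\ge Ad$, these three bounds sum to at most $(16H^5+288H^{10}+4608H^{15})[v]/n\le\kappa[v]$. The noises $\widehat M-M$, $\overline M-M$ and $\xi$ are centered and uncorrelated. Finally, $[M_av]\le[v]$ by (1) and Jensen's inequality. The three claims follow. ∎

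### B.2 Proof of Lemma 4.1

For $Z=(Z^2,\dots,Z^L)$ with $Z^h\in\mathbb R^{d\times Ad}$, define
$$r(w;Z)=\phi(s_1,w_1)^\top Z^2_{w_2}\cdots Z^L_{w_L}\theta.$$
This is linear in each $Z^h$, and equals $r_L(w)$ at $Z=(M,\dots,M)$. For each $h$, use two separate batches to form a least-squares *pilot* $\overline M^h$ and a perturbed estimate $X^h$. Write $X=(X^2,\dots,X^L)$.

Let $\mathcal V\subseteq\mathbb R^{\mathcal U}$ be spanned by the functions $r(\cdot;Z)$ in which $Z^h=\overline M^h$ for all but at most $k$ indices. There are at most $H^k$ maximal choices of the free indices, and each contributes dimension at most $p^k$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and set
$$g_w(Z)=\big((I-\Pi)\,r(\cdot;Z)\big)(w),\qquad c_w^2=e\;\mathbb E_\xi\,g_w(X)^2.$$
These quantities depend only on the data.

**Validity.** Condition on the pilots, which fix the multilinear function $g_w$. The quadratic form
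$$Q_h(Y)=\mathbb E_\xi\,g_w(X^2,\dots,X^{h-1},Y,M,\dots,M)^2$$
is independent of the batch behind $X^h$. Apply Lemma B.1 conditionally, for $h=2,\dots,L$ in turn. Each application replaces one copy of $M$ by $X^h$, and so
$$g_w(M,\dots,M)^2\le(1+1/H)^H\,\mathbb E_\xi\,g_w(X)^2\le c_w^2.$$
The failure probability over all $h$ and $w$ is at most $3HA^He^{-H^2}\le e^{-H}$.

**Size.** Expand $r(w;X)$ in the differences $X^h-\overline M^h$. The terms of degree at most $k$ lie in $\mathcal V$. Let $\mathrm{Rem}(w)$ be the sum of the others. Since $I-\Pi$ is a contraction,
$$\sum_wg_w(X)^2\le\sum_w\mathrm{Rem}(w)^2.$$

Group the terms of $\mathrm{Rem}(w)$ by the positions $h_1<\dots<h_{k+1}$ of their first $k+1$ differences. Each of the at most $H^{k+1}$ groups sums to $r(w;Z)$, where
$$Z^h=\begin{cases}X^h-\overline M^h&h\in\{h_1,\dots,h_{k+1}\},\\ \overline M^h&\text{other }h<h_{k+1},\\ X^h&h>h_{k+1}.\end{cases}$$
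These factors are independent. Start from $[\theta]\le1$ and apply Lemma B.2 from right to left. As $\kappa\le1/H$, this gives
$$\mathbb E\,r(w;Z)^2\le\kappa^{k+1}(1+\kappa)^H\le e\,\kappa^{k+1}.$$
By Minkowski's inequality, $\mathbb E\,\mathrm{Rem}(w)^2\le e(H^2\kappa)^{k+1}$, which proves part 2. ∎

### B.3 Proof of Theorem 4.2

Since $n\ge Ad$, we have $p\le n^2$ and $K\le n^{3k_*}$. If $n<H^{20}$, the trivial bound $\mathcal R_K\le HK$ suffices. Assume $n\ge H^{20}$.

Each batch has at least $N/(4H^5)$ transitions. By Fact D.1, all batches are good except with probability $2H^5de^{-n_0/4}\le1/K$. Condition on state-action pairs for which they are good.

At most $H$ phases start, each with at most $H^3$ rounds, so there are enough batches. In each round, $\mathcal U$ is independent of the unused next states, so Lemma 4.1 applies. When $A^L\le\mathsf D$, we have $\Pi r_L=r_L$ exactly.

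**Every word is estimated.** By Markov's inequality, the expected fraction of $\mathcal U$ with $c_w>2\eta_L$ is at most $1/4$. Since $\operatorname{tr}\Pi\le D_L$, the fraction with $|\mathcal U|\Pi_{ww}>4D_L$ is at most $1/4$. Each round therefore at least halves $|\mathcal U|$ in expectation. Some word remains after $H^2$ rounds with probability at most $A^H2^{-H^2}\le e^{-H}$.

**The estimates are accurate.** The episode length is independent of the trajectory, with $\mathbb P(\ell=L)=(1-\gamma)\gamma^{L-1}$. Hence
$$\mathbb E[Y_L\mid W]=\gamma^{L-1}r_L(W),\qquad\mathbb E[Y_L^2\mid W]\le2H^3\gamma^{L-1}.$$
For a word $w$ treated in step (c), the variable $|\mathcal U|\Pi_{wW}Y_L$ has mean $\gamma^{L-1}(\Pi r_L)(w)$. Since $\sum_{w'}\Pi_{ww'}^2=\Pi_{ww}$, its second moment is at most $8H^3\gamma^{L-1}D_L$.

By Chebyshev's inequality, a group average errs by more than $6\sqrt{H^3\gamma^{L-1}D_L/T}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so for some $w$ with probability at most $A^He^{-H^2/8}\le e^{-H}$. The certificate bounds the bias by $2\gamma^{L-1}\eta_L$.

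**Regret.** Let $V_H(w)=\sum_{L\le H}\gamma^{L-1}r_L(w)$. Outside an event of probability $4H^4/K$, every completed phase estimates $V_H$ within $\varepsilon_T$ on all of $\mathcal W$. A maximizer of $V_H$ then survives, and every survivor is within $4\varepsilon_T$ of it.

The next phase has at most $2H^5T$ episodes, so its regret with respect to $V_H$ is at most $8H^5T\varepsilon_T$. A completed phase has $T\le K$, and Lemma 3.1 gives $T\varepsilon_T\le H^{Ck_*}\mathsf R$. The first phase, the failure event and the truncation error $V^*(s_1)-\max_wV_H(w)\le H/K$ add at most $H^C$. Summing over phases completes the proof. ∎

## C Episodic Learning: Proofs

We prove Theorem 5.1. Both of its hypotheses imply $n_1\ge1$.

**Step 1: The class.** Let $\Lambda$ be the Gram matrix of all $N$ transitions. By Fact D.1, $\Lambda\succeq(N\lambda/2)I$ except with probability $de^{-N\lambda/8}$.

Given such state-action pairs, $\widehat M_a-M_a$ is a sum of independent centered matrices of Frobenius norms at most $2\|\Lambda^{-1}\phi_i\|$. The squares of these bounds sum to $4\operatorname{tr}\Lambda^{-1}\le8d/(N\lambda)$. By Fact D.3, $\max_a\|\widehat M_a-M_a\|\le\varepsilon$ except with probability $2Ae^{-H}$. The two failure probabilities sum to at most $1/K$. Condition on exploratory data for which neither failure occurs.

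For the true model $\mathcal M$, the function $\mathcal Tg:=g_{\mathcal M,V_g}$ then lies in $\mathcal G$. It satisfies $\mathbb E[Y_g\mid\text{past},x]=\mathcal Tg(x)$.

A function (3) is determined by $(M',\theta',v')\in\mathbb R^{p+2d}$, where $v'=\int V\,d\mu'$. These coordinates are bounded by $\sqrt d\,H$. By telescoping and (2), the function is $\mathrm{poly}(d,H)$-Lipschitz on the set of valid parameters. Hence $\log|\mathcal G_0|\le CpH$ and $B\le CpH^3$.

**Step 2: Confidence sets.** Let $B_0=B-16H^3$. The noise $Y_g-\mathcal Tg(x)$ is conditionally centered and lies in an interval of length $2H$, so it is $H$-sub-Gaussian. Apply the maximal inequality for the exponential supermartingale, and take a union bound. With probability at least $1-1/K$, at all times and for all $f,g\in\mathcal G_0$,
$$\mathcal L(f,g)-\mathcal L(\mathcal Tg,g)\ge\tfrac12\sum(f-\mathcal Tg)(x)^2-B_0.\tag{6}$$
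There are at most $KH$ stored blocks. So, for $f,f'\in\mathcal G$,
$$|\mathcal L(f,g)-\mathcal L(f',g)|\le4KH^2\|f-f'\|_\infty.\tag{7}$$

Let $g^*=g_{\mathcal M,V^*}$. By the Bellman equation, $\|V_{g^*}-V^*\|_\infty\le3H\gamma^H\le3H/K$. A nearest $g_0\in\mathcal G_0$ therefore satisfies
$$\|V_{g_0}-V^*\|_\infty\le4H/K,\qquad\|g_0-\mathcal Tg_0\|_\infty\le4H/K.$$
By (6) and (7), $g_0$ always passes the test in the algorithm. Hence $V_{g_t}(s_1^t)\ge V^*(s_1^t)-4H/K$.

Put $\delta_t=g_t-\mathcal Tg_t$. Comparing with the net point nearest to $\mathcal Tg_t$ gives $\mathcal L(g_t,g_t)\le\mathcal L(\mathcal Tg_t,g_t)+4H^2+B$. By (6),
$$\sum_{x\text{ stored before episode }t}\delta_t(x)^2\le4B.\tag{8}$$

**Step 3: Regret decomposition.** For the sequence chosen at $s$ in episode $t$,
$$V_{g_t}(s)=\mathbb E\,g_t(x)\le\mathbb E[\delta_t(x)+R+V_{g_t}(s')].$$
Iterate this over the first $H$ blocks. A further block occurs with probability at most $\gamma^H\le1/K$. Let $\mathcal E$ be the event (6), and $x_{t,u}$ the $u$-th record of episode $t$. Omitting blocks that do not occur, we obtain
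$$\mathcal R_K\le CH^2+\mathbb E\Big[\mathbb I_{\mathcal E}\sum_{t\le K}\sum_{u\le H}|\delta_t(x_{t,u})|\Big].$$

Split the sum by the index $u$ and the block length $L\le H$. The number of terms for a given $(u,L)$ has expectation at most $K\gamma^{L-1}$.

Suppose that, on records of length $L$, every $\delta_t$ is uniformly within $\eta$ of one fixed space of dimension at most $D$. By (8), Fact D.5 and Jensen's inequality, the pair $(u,L)$ contributes at most
$$H^C\sqrt D\,\big(\sqrt{pK\gamma^L}+K\gamma^L\eta\big).\tag{9}$$

**Step 4: Two representations.** For fixed $(a_2,\dots,a_L,o)$, every function (3) is linear in $\phi(s,a_1)$. This gives an *exact representation*, with $D=dA^L$ and $\eta=0$.

For the second, write $M'=M+E$, where $\|E_a\|\le2\varepsilon$, and expand (3) in $E$. The terms of degree at most $k$ are linear in $(\theta',v')$. They lie in a fixed space of dimension at most $2d(1+p+\dots+p^k)\le4dp^k$. This space also contains every $\mathcal Tg$.

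Group the remaining terms by their first $k+1$ factors $E$, as in Appendix B.2. Each summand of (3) yields at most $H^{k+1}$ products of the form
$$(\phi^\top M\cdots M)\,E\,(M\cdots M)\,E\cdots E\,(M'\cdots M'v),\qquad v\in\{\theta',v'\}.$$
By (2), the first bracket has norm at most $1$, and each of the $k$ middle brackets has norm at most $\sqrt d$. The last has norm at most $\sqrt d$ for $\theta'$, and at most $\sqrt d\,H$ for $v'$. This gives a *degree-$k$ representation*, with
$$D=4dp^k,\qquad\eta=2H(2H\sqrt d\,\varepsilon)^{k+1}=2H\,n_1^{-(k+1)/2}.$$

**Step 5: Conclusion.** For part 1, use the exact representation when $A^L\le\mathsf D$, and degree $k_0$ otherwise. By Lemma 3.1 and $n_1\ge pn$, expression (9) is at most $H^C\sqrt{dp}\;\mathsf R$.

For part 2, use the exact representation when $A^L\le p^k$, and degree $k$ otherwise. In both cases $\gamma^LD\le4dp^{k(1-\nu)}$ and $\eta\le2H/\sqrt K$. So (9) is at most $H^C\sqrt{dp}\;p^{k(1-\nu)/2}\sqrt K$.

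There are $H^2$ pairs $(u,L)$, and $dp=Ad^3$. ∎

## D Standard Inequalities

**Fact D.1 (Matrix Chernoff, [17]).** *Let $\phi_1,\dots,\phi_m\in\mathbb R^d$ be i.i.d., with norm at most $1$ and second moment at least $\lambda I$. Then $\sum_i\phi_i\phi_i^\top\succeq(m\lambda/2)I$ except with probability $de^{-m\lambda/8}$.*

**Fact D.2 (Optimal design, [18]).** *Every nonempty bounded set $\mathcal Y\subset\mathbb R^D$ carries a finitely supported distribution $\pi$ such that $\sup_{y\in\mathcal Y}\langle f,y\rangle^2\le2D\,\mathbb E_\pi\langle f,y\rangle^2$ for all $f$.*

The Kiefer–Wolfowitz theorem gives the constant $D$ on the closure of $\mathcal Y$. Approximating the support points by points of $\mathcal Y$ gives $2D$.

**Fact D.3 (Hilbert-space Hoeffding, [19]).** *Independent centered vectors with $\|Z_i\|\le b_i$ satisfy $\mathbb P(\|\sum_iZ_i\|\ge t)\le2\exp(-t^2/(2\sum_ib_i^2))$.*

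**Fact D.4 (Empirical Bernstein).** *Let $U_i$ be independent with $|U_i|\le b$, and let $t\ge1$. With probability at least $1-3e^{-t}$,*
$$\Big(\sum_i(U_i-\mathbb EU_i)\Big)^2\le36t^2\Big(\sum_iU_i^2+b^2\Big).$$

*Proof.* Let $v=\sum_i\mathbb EU_i^2$. Bernstein's inequality bounds the deviation by $\sqrt{2vt}+\frac43bt$, except with probability $2e^{-t}$. If $v\ge8b^2t$, the Chernoff bound gives $\sum_iU_i^2\ge v/2$, except with probability $e^{-t}$. In either case $v\le2\sum_iU_i^2+8b^2t$. Square the first bound and substitute. ∎

**Fact D.5 (Elliptical potential with approximation error).** *Let $\delta_1,\dots,\delta_T$ be functions bounded by $b$, each uniformly within $\eta$ of a common space of dimension at most $D$, where $D\ge1$. If $\sum_{\tau<t}\delta_t(x_\tau)^2\le B$ for all $t$, then*
$$\sum_t|\delta_t(x_t)|\le C\sqrt{D\log(1+T)}\,\Big(\sqrt{T(B+b^2)}+T\eta\Big).$$

*Proof.* Let $\widetilde\delta_t$ be the approximants. The matrix $(\widetilde\delta_t(x_\tau))_{t,\tau}$ has rank at most $D$. Using an orthonormal basis of its row space, write its entries as $\langle v_t,z_\tau\rangle$, with $\sum_\tau z_\tau z_\tau^\top=I$ and $\|v_t\|^2\le T(b+\eta)^2$.

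Put $\Lambda_t=I/T+\sum_{\tau\le t}z_\tau z_\tau^\top$. Then $v_t^\top\Lambda_tv_t\le2B+4b^2+4T\eta^2$. Moreover,
$$\sum_tz_t^\top\Lambda_t^{-1}z_t=\sum_t\Big(1-\frac{\det\Lambda_{t-1}}{\det\Lambda_t}\Big)\le\log\frac{\det\Lambda_T}{\det\Lambda_0}\le D\log(1+T).$$
Apply the Cauchy–Schwarz inequality to $\sum_t|\langle v_t,z_t\rangle|$, and add $T\eta$. ∎
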